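\documentclass[11pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cP}{\mathcal{P}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}
\begin{center}
\Large\bf The Exact Price of Unbiasedness in Estimating\\ Expected Cumulative Discounted Cost
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the estimation of an infinite-horizon cumulative cost from a finite piece of a simulated path, given only a bound on the second moment of the cost rate. For every budget and every weighting of bias against variance, we find the smallest worst-case truncation error over all estimators, including nonlinear ones with path-dependent horizons. The optimal estimator adds a multiple of the last observed cost rate to the accumulated cost. Under exponential discounting its horizon is the logarithm of a Mills-type ratio evaluated at a truncated Gaussian variable. Relative to fixed truncation with the same large budget, the squared error is $2\pi/e$ for the best unbiased estimator, $\pi/(2e)$ for the best estimator of any kind, and $e^2$ for the usual randomized estimator. At every budget, unbiasedness costs at most one half-life of the discount factor in expected simulated time, and this bound is sharp.
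\end{abstract}

\section{Introduction}

\emph{Motivation and Problem Formulation.}
Let $g_t=g(X_t,t)$ be the cost rate of a simulated process $X$, the main example being $g_t=e^{-ct}f(X_t)$ with $c>0$. Write
\[
S_t=\int_0^t g_s\,ds,\qquad S=S_\infty,\qquad \alpha=\E S .
\]
Cui, Fu, Peng and Zhu \cite{CFPZ} compare two estimators of $\alpha$ that use expected simulated time $m$. One is the fixed truncation $S_m$, which is biased. The other is the unbiased estimator
\begin{equation}\label{I}
I=\int_0^N\frac{g_s}{Q(N>s)}\,ds ,
\end{equation}
where the horizon $N$ is independent of $X$ and its law $Q$ is optimized. Under the utility $U_w=-\text{bias}^2-w\cdot\text{variance}$, they find that $I$ is preferable only when $w$ is below a threshold $w(m)$. This threshold stays under $0.13$ in their geometric Brownian motion (GBM) example and under $0.14$ in their Cox--Ingersoll--Ross (CIR) example.

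Unbiasedness thus looks expensive. However, the comparison is between two particular estimators, and neither is known to be the best of its kind. This leads to our question:
\begin{quote}
\emph{How much longer must the best unbiased estimator run in order to be as accurate as the best estimator of any kind?}
\end{quote}

If the law of $X$ could be used freely, the constant $\alpha$ would be a perfect estimator. We therefore assume that only an envelope $\E g_t^2\le h(t)^2$ is known, and we take the worst case. For instance, $h(t)=e^{-ct}$ when $|f|\le1$. We measure the error of an estimator $Y$ against $S$, the output of an infinitely long run. For an unbiased estimator, $\E(Y-S)^2$ is exactly the variance that truncation adds.

For $h(t)=e^{-ct}$, the worst-case value of $\E(Y-S)^2$ at budget $m$ turns out to be asymptotic to $Ke^{-2cm}/c^2$, with the following constants.
\begin{center}
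\begin{tabular}{lc}
Estimator & $K$\\ \hline
$I$, with the optimal law $Q$ & $e^2\approx7.39$\\
best unbiased estimator & $2\pi/e\approx2.31$\\
fixed truncation & $1$\\
best estimator of any kind & $\pi/(2e)\approx0.58$
\end{tabular}
\end{center}
Both competitors in \cite{CFPZ} can therefore be improved. The two true optima differ by a factor of exactly $4$, so the answer to the question is $(\log2)/c$, the half-life of the discount factor.

\emph{Related Literature.}
Randomized estimators of time integrals and discounted costs go back to \cite{G83,FG}, and the general debiasing method is due to \cite{McL,RG}. The horizon law for a given form of estimator is optimized in \cite{RG,CFPZ,Kah,HZ}, and stratified horizons are studied in \cite{Vih}. Besides \cite{CFPZ}, the closest work is \cite{BA}, which allows general linear weights. It shows that, among such weights, a single-term estimator is best for the worst-case total variance, and the analogue of \eqref{I} is best for independent terms. Our estimator is linear but is neither of these, and our lower bounds are not confined to linear estimators or independent horizons.

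In discounted policy evaluation, \cite{PMR} optimizes a worst-case confidence bound over schedules of path lengths, and \cite{MMR} gives minimax rates without sharp constants. The comparison of biased and unbiased methods in \cite{WBG} finds that their total costs often have the same order, so that the difference lies in the constants. We know of no earlier determination of these constants over all estimators.

Our proofs borrow several classical ideas. After a change of time, the estimator is the formula $\psi(U)+U\psi'(U)$ for unbiased estimation in a uniform family \cite{Tate}. Its variance identity is a form of the isometry property of the Hardy averaging operator minus the identity \cite{BHS}. The least favorable process modifies the martingale $\pm\sqrt t$ of \cite{PS,Em}, and Theorem~\ref{t3} uses the argument behind the sequential Cram\'er--Rao inequality \cite{Wol}.

\emph{Contribution.}
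We obtain the following results.
\begin{enumerate}
\item For a general envelope, we solve the minimax versions of the three problems of \cite{CFPZ} over all estimators: penalized work, constrained work, and the work-variance product. The first two are solved for every weighting of bias against variance.
\item For exponential discounting, we give the optimal horizon and the optimal error in closed form at every budget.
\item We prove the sharp half-life bound on the price of unbiasedness. We also show that the two numerical thresholds of \cite{CFPZ} reflect a common bound $w(m)\le e^{-2}$.
\end{enumerate}

\emph{Organization.}
Section~\ref{s2} introduces the estimator and solves the three problems. Section~\ref{s3} compares unbiased with biased truncation. Section~\ref{s4} evaluates the formulas numerically, and Section~\ref{s5} concludes. One proof is deferred to the Appendix.

\section{Minimax Randomized Estimator}\label{s2}

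The following assumption is in force throughout.

\begin{assumption}\label{a1}
The envelope $h$ is positive and continuous on $[0,\infty)$, and $\int_0^\infty\sqrt t\,h(t)\,dt<\infty$.
\end{assumption}

Put $H(t)=\int_t^\infty h(s)\,ds$. Let $\cP$ be the class of right-continuous processes $(g_t)_{t>0}$ with $\E g_t^2\le h(t)^2$ for all $t$. Minkowski's inequality gives $\E(S-S_t)^2\le H(t)^2$ on $\cP$.

Let $U$ be a uniform random seed independent of $g$, and let $(\mathcal F_t)$ be the right-continuous filtration generated by $U$ and the cost path. An \emph{estimator} consists of a stopping time $N$ and an $\mathcal F_N$-measurable output $Y$. Both are fixed measurable functionals of $(U,g)$, which may depend on $h$. The work is $\E N$, and the loss is
\begin{equation}\label{loss}
L_w(Y)=\Var(Y-S)+\frac1w(\E Y-\alpha)^2,\qquad 0\le w\le1 .
\end{equation}
For $w=0$, the last term is $0$ if $\E Y=\alpha$ and $\infty$ otherwise. We set $L_w(Y)=\infty$ if $\E Y^2=\infty$.

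For a deterministic cost, $L_w=-U_w/w$. In general $L_1=\E(Y-S)^2$, and $L_{1/n}/n$ is the mean squared distance between the average of $n$ independent replications of $Y$ and the average of their untruncated values. If $Y$ is unbiased for every process in $\cP$, then
\begin{equation}\label{split}
\Var Y=\Var S+L_0(Y).
\end{equation}
Indeed, for any event $B$ determined by $g$, both $g1_B$ and $0$ belong to $\cP$. Unbiasedness for these two processes gives $\E[(Y-S)1_B]=0$, so $\E[Y\mid g]=S$.

We now define our estimator. Let $0\le t_0<T\le\infty$, and let $N\in[t_0,T)$ be independent of $g$ with distribution function $F$. Suppose that $N$ has a positive continuous density $F'$ on $(t_0,T)$, and possibly an atom at $t_0$. Set
\begin{equation}\label{J}
J=S_N+\frac{F(N)}{F'(N)}\,g_N\,1_{\{N>t_0\}} .
\end{equation}
Unlike $I$, this estimator leaves the observed cost unweighted and extrapolates from the last observed rate.

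\begin{lemma}\label{l1}
For every integrable path $g$ for which the integral below is finite,
\[
\E[J\mid g]=S_T,\qquad \Var(J\mid g)=\int_{t_0}^T\frac{g_t^2F(t)^2}{F'(t)}\,dt .
\]
\end{lemma}

\begin{proof}
Fix the path and put $R_t=S_T-S_t$. By Fubini's theorem, $\E R_N=\int_{t_0}^Tg_tF(t)\,dt$. This is also the mean of the last term of \eqref{J}, which proves the first identity. Since $(FR^2)'=F'R^2-2FRg$,
\begin{align*}
\E(J-S_T)^2&=F(t_0)R_{t_0}^2+\int_{t_0}^T\Big(\frac{gF}{F'}-R\Big)^2F'\,dt\\
&=\int_{t_0}^T\frac{g^2F^2}{F'}\,dt+F(t_0)R_{t_0}^2+\int_{t_0}^T(FR^2)'\,dt .
\end{align*}
The last two terms cancel because $R_T=0$.
\end{proof}

Thus the variance due to randomization does not depend on the correlations of the cost process.

\subsection{Minimizing the Loss with a Penalty on Work}

For a price $\lambda>0$ per unit of simulated time, the first problem is
\[
V_w(\lambda)=\inf_{(N,Y)}\ \sup_{g\in\cP}\ \{L_w(Y)+\lambda\E N\}.
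\]
Its solution is expressed through the nonnegative function $a$ that solves
\begin{equation}\label{ode}
(a^2)'=\lambda-2ha,\qquad a(0)=0 .
\end{equation}
The next lemma constructs this function together with a least favorable cost process.

\begin{lemma}\label{l2}
(i) Equation \eqref{ode} has a unique solution. It is positive on $(0,\infty)$, and
\begin{equation}\label{abound}
\sqrt{\lambda t}-\int_0^th(s)\,ds\le a(t)\le\sqrt{\lambda t}.
\end{equation}
The functions $h/a$, $th/a$ and $ha$ are integrable on $(0,\infty)$.

(ii) There is a right-continuous process $(\varepsilon_t)_{t>0}$ with values in $\{-1,1\}$ such that, for
\[
M_t=\int_0^th(s)\varepsilon_s\,ds+a(t)\varepsilon_t,\qquad M_0=0,
\]
both $M_t$ and $M_t^2-\lambda t$ are martingales in the filtration of $\varepsilon$.
\end{lemma}

\begin{proof}
(i) The right side of $A'=\lambda-2h\sqrt{A^+}$ is continuous, sublinear and nonincreasing in $A$. Hence there is a unique global solution with $A(0)=0$. Since $A'=\lambda>0$ wherever $A=0$, we have $0<A(t)\le\lambda t$ for $t>0$. The function $a=\sqrt A$ satisfies
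\begin{equation}\label{ode2}
a'+h=\frac{\lambda}{2a}\ge\frac{\sqrt\lambda}{2\sqrt t},
\end{equation}
and integration gives \eqref{abound}. So $a(t)/\sqrt{\lambda t}\to1$ both at $0$ and at $\infty$. The integrability follows from Assumption~\ref{a1}.

(ii) Let $\Pi$ be a Poisson process on $(0,\infty)$ with intensity $r(t)=\lambda/(4a(t)^2)$. Let $\varepsilon_1$ be a fair sign independent of $\Pi$, and let $\varepsilon$ change sign at each point of $\Pi$, before and after time $1$. Every $\varepsilon_s$ is then independent of $\Pi$. Consequently the path of $\varepsilon$ up to time $s$ is independent of the points of $\Pi$ after $s$.

By \eqref{ode2}, $a'+h=2ar$. On $[s,\infty)$, for any $s>0$, we therefore have
\[
dM_t=-2a(t)\varepsilon_{t-}\big(\Pi(dt)-r(t)\,dt\big),\qquad d\langle M\rangle_t=4a(t)^2r(t)\,dt=\lambda\,dt .
\]
Finally $|M_s|\le\int_0^sh+a(s)\to0$ as $s\downarrow0$, so both martingale properties extend to time $0$.
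\end{proof}

The process $M$ is right-continuous and bounded on bounded intervals. Both martingale properties therefore persist when we add independent information at time $0$ and make the filtration right-continuous.

For $0<w\le1$, let $T_w$ be the first time at which $wa(t)=H(t)$. It is finite by \eqref{abound}, and $T_w\to\infty$ as $w\downarrow0$ because $H>0$. Set $T_0=\infty$.

\begin{theorem}\label{t1}
Let $\lambda>0$, $0\le w\le1$ and $T=T_w$. The infimum defining $V_w(\lambda)$ is attained by
\begin{equation}\label{opt}
J=S_N+\frac{a(N)}{h(N)}\,g_N,\qquad \mathbb P(N\le t)=F(t)=\exp\Big(-\int_t^T\frac{h(s)}{a(s)}\,ds\Big),\quad 0\le t<T,
\end{equation}
where $N$ is independent of $g$, and $J=0$ when $N=0$. The optimal values are
\begin{align}
V_w(\lambda)&=\lambda T-(1-w)a(T)^2\qquad(w>0),\label{Vw}\\
V_0(\lambda)&=\lim_{t\to\infty}\{\lambda t-a(t)^2\}=2\int_0^\infty h(t)a(t)\,dt .\label{V0}
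\end{align}
They are unchanged if $\cP$ is replaced by the class of deterministic paths with $|g_t|=h(t)$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Since $F/F'=a/h$, the estimator \eqref{opt} has the form \eqref{J}, and $\int_0^Th^2F^2/F'=\E a(N)^2$. For $w>0$, Lemma~\ref{l1} gives
\begin{align}
L_w(J)&=\E\Var(J\mid g)+\E(S-S_T)^2+\Big(\frac1w-1\Big)\big(\E[S-S_T]\big)^2\notag\\
&\le\E a(N)^2+\frac{H(T)^2}{w}=\E a(N)^2+wa(T)^2 .\label{up}
\end{align}
For $w=0$, the estimator is unbiased and $L_0(J)\le\E a(N)^2$, with equality whenever $\E g_t^2=h(t)^2$ for all $t$.

By \eqref{ode} and the identity $haF=a^2F'$, we have $(a^2F)'=\lambda F-a^2F'$. Hence
\begin{equation}\label{parts}
\int_0^ta^2F'\,ds+\lambda\int_0^t(1-F)\,ds=\lambda t-a(t)^2F(t).
\end{equation}
For $w>0$, take $t=T$ to get $\E a(N)^2+\lambda\E N=\lambda T-a(T)^2$. With \eqref{up}, this bounds the objective by the right side of \eqref{Vw}.

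For $w=0$, the inequality $1-F(t)\le\int_t^\infty h/a$ and Lemma~\ref{l2} give $\E N<\infty$. Therefore $a(t)^2(1-F(t))\le\lambda t(1-F(t))\to0$. Letting $t\to\infty$ in \eqref{parts} bounds the objective by the right side of \eqref{V0}.

\emph{Lower bound.} Let $w>0$, and let $(N,Y)$ be any estimator. Draw a cost path at random by setting $g_t=h(t)\varepsilon_{t\wedge T}$. Since $H(T)=wa(T)$,
\[
M_T=S+(1-w)a(T)\varepsilon_T .
\]
Let $\ell(g)$ be the loss of the estimator on the deterministic path $g$, and let $b(g)=\E[Y-S\mid g]$ be its bias. We may assume that $\ell$ is bounded. By convexity of the square,
\begin{align*}
\E[(Y-M_T)^2\mid g]&=\Var(Y\mid g)+\Big(w\,\frac{b(g)}{w}-(1-w)a(T)\varepsilon_T\Big)^2\\
&\le\ell(g)+(1-w)a(T)^2 .
\end{align*}
In the filtration generated by $U$ and $\varepsilon$, the horizon $N$ is a stopping time, and $Y$ is known at time $N$. The conditional mean of $M_T$ at that time is $M_{N\wedge T}$. Optional stopping gives
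\[
\E(Y-M_T)^2\ge\E(M_T-M_{N\wedge T})^2=\lambda\E(T-N)^+\ge\lambda T-\lambda\E N .
\]
Combining the two inequalities,
\[
\E\big[\ell(g)+\lambda\E[N\mid g]\big]\ge\lambda T-(1-w)a(T)^2 .
\]
The supremum over deterministic paths is at least this average, which proves \eqref{Vw}.

Finally, $L_0\ge L_w$, so $V_0(\lambda)\ge\lambda T_w-a(T_w)^2$ for every $w>0$. Letting $w\downarrow0$ proves \eqref{V0}.
\end{proof}

\begin{remark}
Before time $T$, each unit of simulation of the least favorable process reduces the conditional variance of $M_T$ by exactly its price $\lambda$. This is why path-dependent stopping cannot help. Weights $w>1$ in \eqref{loss} give nothing new. For such weights $L_w\le L_1$, while $\Var(Y-S)\ge\lambda\E(T_1-N)^+$ for the random process $h(t)\varepsilon_{t\wedge T_1}$. Hence $V_w=V_1$.
\end{remark}

Under exponential discounting, \eqref{ode} can be integrated. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. For a parameter $x>0$, put
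\[
G(z)=\frac{\varphi(x)}{x}+\Phi(z)-\Phi(-x),\qquad z\ge-x .
\]
For $w>0$, let $z_w\ge0$ be the unique root of $wzG(z)=(1-w)\varphi(z)$. In particular $z_1=0$. Set $z_0=\infty$, with the convention $z_0\varphi(z_0)=0$.

\begin{corollary}\label{c1}
Let $h(t)=e^{-ct}$ and $\lambda=2/(cx^2)$. Draw $Z$ with distribution function $G(z)/G(z_w)$ on $[-x,z_w)$. Then the optimal estimator \eqref{opt} is
\[
N=\frac1c\log\frac{xG(Z)}{\varphi(Z)},\qquad J=S_N+\frac1c\Big(1+\frac{ZG(Z)}{\varphi(Z)}\Big)g_N ,
\]
and
\begin{equation}\label{Vexp}
V_w(\lambda)=\frac\lambda c\Big\{\log\big(\sqrt{2\pi}\,xG(z_w)\big)-\frac{z_w\varphi(z_w)}{2G(z_w)}\Big\}.
\end{equation}
\end{corollary}

\begin{proof}
Put $s=1/(cx)$, so that $\lambda=2cs^2$. Define $t$ and $a$ as functions of $z\ge-x$ by
\begin{equation}\label{param}
e^{ct}=\frac{xG(z)}{\varphi(z)},\qquad a=s\Big(z+\frac{\varphi(z)}{G(z)}\Big).
\end{equation}
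Both vanish at $z=-x$. Since $(zG+\varphi)'=G>0$, we have $a>0$ for $z>-x$. Differentiation gives $dt/dz=a/(cs)$, so $t$ increases from $0$ to $\infty$.

Next, $H=s\varphi/G$, and thus $a-H=sz$. Differentiating in $t$ gives $a'+h=cs^2/a=\lambda/(2a)$, so $a$ solves \eqref{ode}. The equation $wa=H$ becomes $z=z_w$. Also $(h/a)\,dt=(\varphi/G)\,dz$, so $F=G/G(z_w)$. Substituting \eqref{param} into Theorem~\ref{t1}, and using $(1-w)a(T)=sz_w$ when $w>0$, gives the stated formulas.
\end{proof}

\subsection{Optimization under a Budget Constraint}

The second problem fixes a budget $m>0$:
\[
v_w(m)=\inf\Big\{\sup_{g\in\cP}L_w(Y):\ \sup_{g\in\cP}\E N\le m\Big\}.
\]
Thus $v_0(m)$ is the smallest worst-case variance that an unbiased estimator adds to $\Var S$. Likewise, $v_1(m)$ is the smallest worst-case value of $\E(Y-S)^2$ over all estimators.

\begin{theorem}\label{t2}
For $0\le w\le1$ and $m>0$,
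\begin{equation}\label{dual}
v_w(m)=\sup_{\lambda>0}\{V_w(\lambda)-\lambda m\}.
\end{equation}
If $m$ is the mean $m_\lambda$ of the horizon in \eqref{opt}, then that estimator is optimal and $v_w(m)=V_w(\lambda)-\lambda m$.
\end{theorem}

\begin{proof}
The definitions give $v_w(m)\ge V_w(\lambda)-\lambda m$ for every $\lambda$. The work of \eqref{opt} does not depend on $g$, so Theorem~\ref{t1} shows that this estimator achieves equality at $m=m_\lambda$.

It remains to prove ``$\le$'' in \eqref{dual} for general $m$. The function $v_w$ is nonincreasing. It is finite, because we may run an unbiased $J$ with a small probability $p$ and output $J/p$, and otherwise output $0$. It is convex, because we may choose between two estimators by a coin toss. For $w>0$, the loss $\E(Y-S)^2+(1/w-1)(\E[Y-S])^2$ is convex under such mixing. For $w=0$, mixing preserves unbiasedness and the loss is linear.

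Take a supporting line of $v_w$ at $m$, with slope $-\lambda\le0$. If $\lambda>0$, then
\[
v_w(m)+\lambda m\le v_w(m_\lambda)+\lambda m_\lambda=V_w(\lambda).
\]
If $\lambda=0$, then $v_w(m)\le v_w(m_\mu)\le V_w(\mu)$ for every $\mu>0$, and we let $\mu\downarrow0$.
\end{proof}

\begin{corollary}\label{c2}
Let $h(t)=e^{-ct}$ and put $p=G(-x)/G(z_w)$. Every budget $m>0$ has the form
\begin{equation}\label{mx}
cm=\log\big(\sqrt{2\pi}\,xG(z_w)\big)-\frac{z_w\varphi(z_w)}{2G(z_w)}-\frac{1-p}{2}
\end{equation}
for some $x>0$. For this $x$, the estimator of Corollary~\ref{c1} is optimal, and
\begin{equation}\label{vx}
v_w(m)=\frac{1-p}{c^2x^2}.
\end{equation}
As $m\to\infty$,
\[
\frac{v_w(m)}{H(m)^2}\longrightarrow K_w=\frac{2\pi}{e}\,\Phi(\zeta)^2\exp\Big(-\frac{\zeta\varphi(\zeta)}{\Phi(\zeta)}\Big),
\]
where $w\zeta\Phi(\zeta)=(1-w)\varphi(\zeta)$, and $\zeta=\infty$ if $w=0$. In particular,
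\[
K_0=\frac{2\pi}{e},\qquad K_1=\frac{\pi}{2e}.
\]
\end{corollary}

\begin{proof}
Use \eqref{param}. An antiderivative of $(z+\varphi/G)^2\varphi$ is $G-\varphi\cdot(z+\varphi/G)$, and its value at $-x$ is $G(-x)$. Hence
\[
\E a(N)^2=s^2(1-p)-H(T)a(T).
\]
The last product equals $wa(T)^2$ for $w>0$ and is absent for $w=0$. So the loss bound in the proof of Theorem~\ref{t1} is $s^2(1-p)$, and that proof shows that $s^2(1-p)+\lambda m_\lambda=V_w(\lambda)$. Now \eqref{Vexp} and Theorem~\ref{t2} give \eqref{mx} and \eqref{vx} with $m=m_\lambda$.

The right side of \eqref{mx} is continuous in $x$. As $x\downarrow0$, we have $xG(z)\to\varphi(0)$ uniformly in $z$, so $p\to1$ and $m\to0$. As $x\to\infty$, we have $G\to\Phi$ uniformly, $z_w\to\zeta$ and $p\to0$, so $m\to\infty$. Every budget therefore occurs. Multiplying \eqref{vx} by $H(m)^{-2}=c^2e^{2cm}$ gives the limit.
\end{proof}

\begin{remark}
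For large budgets, $cN$ is approximately a constant plus $\log(\Phi(Z)/\varphi(Z))$. The best unbiased estimator takes $Z$ standard normal. The best estimator in mean square uses the same formulas with $Z$ conditioned to be negative. This conditioning has probability $1/2$, which is the source of the factor $K_0/K_1=4$.
\end{remark}

\subsection{Worst-Case Work-Variance Product}

For the third problem we also allow the replications to be coordinated. A \emph{procedure} has access to a seed and to a fixed finite number $n$ of independent copies $g^1,\dots,g^n$ of the cost process. It simulates copy $i$ up to time $N_i$ and outputs $Y$.

We require only that nothing depend on the unsimulated part of a path. To state this, let $(\mathcal F^i_t)$ be the right-continuous filtration generated by the seed, the whole of the other paths, and $g^i$ up to time $t$. For each $i$, the time $N_i$ must be a stopping time of $(\mathcal F^i_t)$, and $(Y,N_1,\dots,N_n)$ must be $\mathcal F^i_{N_i}$-measurable. This covers stratified horizons, adaptive allocation, and estimators that pool information across paths.

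The total work is $W=\sum_iN_i$. We take the product $\Var Y\cdot\E W$ to be infinite if either factor is.

\begin{theorem}\label{t3}
Fix $\lambda>0$. Let $(N,J)$ be the estimator \eqref{opt} with $w=0$, and put $m=\E N$ and $\sigma^2=\lambda m-v_0(m)$. Over all $n$ and all procedures that are unbiased on $\cP$,
\[
\inf\ \sup_{g\in\cP:\ \Var S\le\sigma^2}\ \Var Y\cdot\E W=\lambda m^2 ,
\]
and the infimum is attained by $J$.
\end{theorem}

\begin{proof}
If $\Var S\le\sigma^2$, then \eqref{split} gives $\Var J\le\sigma^2+v_0(m)=\lambda m$. This proves the upper bound.

For the lower bound, take $g_t=h(t)\varepsilon_t$. Then $J=M_N$, so $\Var J=\lambda m$. Since $|g|=h$, we have $L_0(J)=\E a(N)^2=v_0(m)$. By \eqref{split}, this process has $\Var S=\sigma^2$.

Consider an unbiased procedure with finite variance and work on this process. Fix $t$. Since $M_t$ is bounded and centered, $1+\theta M_t$ is a probability density for small $|\theta|$. The reweighted process still has $|g|=h$, so it belongs to $\cP$. Unbiasedness gives
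\[
\E\Big[Y\prod_{i=1}^n(1+\theta M^i_t)\Big]=\E[S(1+\theta M_t)].
\]
Put $D_i=M^i_{N_i\wedge t}=\E[M^i_t\mid\mathcal F^i_{N_i}]$. Comparing the coefficients of $\theta$ yields
\begin{equation}\label{cr}
\E\Big[Y\sum_iD_i\Big]=\E[SM_t].
\end{equation}
Applied to $J=M_N$, this identity shows that $\E[SM_t]=\lambda\E[N\wedge t]$.

For $i\ne j$, the variable $D_j$ is $\mathcal F^i_{N_i}$-measurable, and $M^i_t$ is $\mathcal F^j_0$-measurable. Hence $\E[D_iD_j]=\E[M^i_tD_j]=0$. So $\sum_iD_i$ is centered, and its variance is at most $\lambda\E W$. By \eqref{cr} and the Cauchy--Schwarz inequality,
\[
\Var Y\cdot\lambda\E W\ge\big(\lambda\E[N\wedge t]\big)^2 .
\]
Let $t\to\infty$.
\end{proof}

\begin{remark}
On the process $h\varepsilon$, every unbiased procedure with expected work $nm$ has variance at least $(\Var S+v_0(m))/n$. Stratification therefore cannot improve the constant $2\pi/e$. For $h(t)=e^{-ct}$, we have $\sigma^2=(2cm-1+p)/(cx)^2$, which takes every sufficiently small positive value as $x$ varies.
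\end{remark}

\section{Unbiased Vs.\ Biased Truncation}\label{s3}

We first place the two estimators of \cite{CFPZ} on this scale. The worst-case loss of fixed truncation is $H(m)^2/w$, attained at $g=h$. No estimator with the deterministic horizon $m$ does better. It cannot distinguish two paths that agree until just after $m$ and then equal $h$ and $-h$.

For the estimator $I$, we use the identity established in the proof of \cite[Lemma~1]{CFPZ} and the lines following it:
\begin{equation}\label{gamma}
\Var I-\Var S=2\int_0^\infty\Gamma(s)\Big(\frac1{Q(N>s)}-1\Big)ds,\qquad \Gamma(s)=\int_s^\infty\E[g_sg_t]\,dt .
\end{equation}
With $B(t)=\E[S-S_t]$, the threshold of that paper is
\[
w(m)=\frac{B(m)^2}{\inf_{Q:\,\E N=m}\Var I-\Var S_m}.
\]

\begin{proposition}\label{p1}
Suppose that $g\in\cP$ is nonnegative, that $\operatorname{Cov}(g_s,g_t)\ge0$ for all $s,t$, and that $B$ is positive and log-convex. Then $\Var I-\Var S\ge e^2B(m)^2$ for every law $Q$ with mean $m$, and
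\[
w(m)\le e^{-2}=0.1353\ldots
\]
For $g_t=e^{-ct}$ and $m\ge1/c$, we have $w(m)=e^{-2}$.
\end{proposition}

\begin{proof}
Realize the horizon as $N=\inf\{s:Q(N>s)\le U\}$. Then $1/Q(N>s)-1=\E[U^{-2}1_{\{N\le s\}}]$. Also $2\int_t^\infty\Gamma=\E(S-S_t)^2\ge B(t)^2$. By \eqref{gamma} and two applications of Jensen's inequality,
\[
\Var I-\Var S=\E\Big[\frac2{U^2}\int_N^\infty\Gamma\Big]\ge\E\frac{B(N)^2}{U^2}\ge\exp\big(2+2\E\log B(N)\big)\ge e^2B(m)^2 .
\]
The covariance condition gives $\Var S\ge\Var S_m$, so $w(m)\le e^{-2}$. For $g_t=e^{-ct}$ and $N=m-(1+\log U)/c$, every inequality is an equality.
\end{proof}

\begin{remark}
The hypotheses hold for the power costs of exponential L\'evy processes in \cite{CFPZ}. They also hold for the linear CIR cost when $X_0$ is at least the long-run mean, as in the example of \cite{CFPZ}. In both cases $\E[g_t\mid g_s]$ is an increasing affine function of $g_s$ for $t\ge s$, and $B$ is a positive combination of exponentials. This explains the observed ceilings $0.13$ and $0.14$.

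For $h(t)=e^{-ct}$ and $m\ge1/c$, the same computation and the bound $\E(S-S_t)^2\le H(t)^2$ show that the best worst-case loss of $I$ is $e^2H(m)^2$. By Lemma~\ref{l1}, replacing $I$ by $J$ with the same shifted exponential horizon already divides this loss by $3$.
\end{remark}

We now answer the question of the Introduction. The hypothesis below holds whenever $e^{ct}h(t)$ is nonincreasing.

\begin{theorem}\label{t4}
Suppose that $h\ge cH$ for some $c>0$. Then, for every budget $m>0$,
\[
v_0\Big(m+\frac{\log2}{c}\Big)\le v_1(m).
\]
For $h(t)=e^{-ct}$, the number $\log2$ cannot be replaced by a smaller one.
\end{theorem}

\begin{proof}
Fix $\lambda$, and put
\[
s=\sqrt{\frac{\lambda}{2c}},\qquad z=\frac{a-H}{s},\qquad y=\frac sH .
\]
By \eqref{ode2}, $dz/dt=cs/a$. Thus $z$ increases from $-x$ to $\infty$, where $x=H(0)/s$, and it vanishes at time $T_1$. We regard $y$ as a function of $z$.

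Since $a=s(z+1/y)$, we have $\lambda\,dt=2s^2(z+1/y)\,dz$. Hence
\[
\lambda(t-T_1)=(a-H)^2+\frac\lambda c\int_0^{z}\frac{du}{y(u)} .
\]
Assumption~\ref{a1} gives $\sqrt t\,H(t)\to0$, so $a^2-(a-H)^2\to0$ as $t\to\infty$. Theorem~\ref{t1} now yields the exact formulas
\begin{equation}\label{gap}
V_1(\lambda)=\lambda T_1,\qquad V_0(\lambda)-V_1(\lambda)=\frac\lambda c\int_0^\infty\frac{dz}{y(z)} .
\end{equation}
Moreover,
\begin{equation}\label{yode}
\frac{dy}{dz}=\frac{h}{cH}\,(1+zy),\qquad 1+zy=\frac aH\ge0 .
\end{equation}

The hypothesis $h\ge cH$ gives $y'\ge1+zy$, that is, $(y\varphi)'\ge\varphi$. At the initial point, $y(-x)\varphi(-x)=\varphi(x)/x>\Phi(-x)$ by the usual Gaussian tail bound. Therefore $y\varphi>\Phi$ throughout, and
\[
V_0(\lambda)-V_1(\lambda)\le\frac\lambda c\int_0^\infty\frac{\varphi(z)}{\Phi(z)}\,dz=\lambda\,\frac{\log2}{c}.
\]
This holds for every $\lambda$, so \eqref{dual} gives the stated inequality.

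For $h(t)=e^{-ct}$ and fixed $\tau$, Corollary~\ref{c2} gives $v_0(m+\tau)/v_1(m)\to4e^{-2c\tau}$. This limit exceeds $1$ when $c\tau<\log2$.
\end{proof}

The two constants do not require an exactly exponential envelope. The next result applies, for example, to $h(t)=e^{-ct}\|f(X_t)\|_2$ when the norm converges to a positive limit, as it does in the CIR example.

\begin{proposition}\label{p2}
If $h(t)/H(t)\to c\in(0,\infty)$, then, as $m\to\infty$,
\[
v_0(m)\sim\frac{2\pi}{e}H(m)^2,\qquad v_1(m)\sim\frac{\pi}{2e}H(m)^2 .
\]
\end{proposition}

We prove this in the Appendix.

\section{Numerical Examples}\label{s4}

The numbers in this section are evaluations of the formulas above. For $h(t)=e^{-ct}$, the table gives the large-budget limit of the worst-case loss $L_w$ divided by $H(m)^2$. Recall that $w=1/n$ corresponds to averaging $n$ replications.
\begin{center}
\begin{tabular}{lccccc}
$w$ & $1$ & $1/2$ & $1/10$ & $1/100$ & $0$\\ \hline
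fixed truncation & $1$ & $2$ & $10$ & $100$ & $\infty$\\
$I$ with the optimal law & $7.39$ & $7.39$ & $7.39$ & $7.39$ & $7.39$\\
minimax value $K_w$ & $0.58$ & $0.86$ & $1.57$ & $2.15$ & $2.31$
\end{tabular}
\end{center}
The estimator $I$ overtakes fixed truncation at eight replications, whereas the unbiased $J$ does so at three. The limits are approached quickly. For $w=0$, the parameters $x=1,2,3$ give $cm=0.61,\,1.13,\,1.52$ and $v_0(m)/H(m)^2=2.63,\,2.33,\,2.31$.

Consider next the GBM example of \cite{CFPZ}, where $g_t=e^{-0.6t}\sqrt{X_t}$, $X_0=1$, the drift is $0.1$ and the volatility is $0.35$. Here $\E g_t^2=e^{-1.1t}$ and $\Var S=0.0871$, so we take $h(t)=e^{-0.55t}$. For $m\ge3$, the optimally tuned $I$ adds the variance $23.8\,e^{-1.1m}$, while $J$ adds approximately $7.64\,e^{-1.1m}$. The smallest work-variance product falls from $0.684$ for $I$ to $0.578$ for $J$, attained at $m\approx5.55$.

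\section{Conclusion}\label{s5}

Given an envelope for the cost rate, we have found the minimax way to truncate an infinite-horizon cumulative cost. An independent horizon and a single endpoint correction suffice. In the worst case, nonlinear estimators and path-dependent stopping gain nothing further. Under exponential discounting, a random horizon is useful even when bias is allowed, and removing the bias costs at most one more half-life of simulation.

These are worst-case statements. For a particular process, additional structure such as smoothness or rapid oscillation of the cost can make other estimators better. It would be interesting to find the price of unbiasedness under such structure, and for losses other than the square.

\section*{Appendix}
\subsection*{Proof of Proposition~\ref{p2}}

\begin{proof}
We use the variables $s,z,y$ from the proof of Theorem~\ref{t4}. Formulas \eqref{gap} and \eqref{yode} were derived without the hypothesis $h\ge cH$.

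Fix $0<\eta<1$, and choose $t_*$ so that $|h/(cH)-1|\le\eta$ on $[t_*,\infty)$. Let $(z_*,y_*)$ be the values of $(z,y)$ at time $t_*$. As $\lambda\downarrow0$, we have $y_*\to0$, and \eqref{abound} gives $z_*\le\sqrt{2ct_*}-H(t_*)/s\to-\infty$.

By \eqref{yode}, for $z\ge z_*$ the function $y$ lies between the solutions of $y'=\theta(1+zy)$ through $(z_*,y_*)$ with $\theta=1-\eta$ and $\theta=1+\eta$. These solutions are
\[
y_\theta(z)=e^{\theta z^2/2}D_\theta(z),\qquad D_\theta(z)=y_*e^{-\theta z_*^2/2}+\theta\int_{z_*}^ze^{-\theta u^2/2}\,du .
\]
As $\lambda\downarrow0$,
\[
y_\theta(0)\to\sqrt{\frac{\pi\theta}{2}},\qquad \int_0^\infty\frac{dz}{y_\theta(z)}=\frac1\theta\log\frac{D_\theta(\infty)}{D_\theta(0)}\to\frac{\log2}{\theta}.
\]
Since $\eta$ is arbitrary, $y(0)\to\sqrt{\pi/2}$ and $\int_0^\infty dz/y\to\log2$. The first limit says that $H(T_1)^2\sim\lambda/(\pi c)$.

For small $\lambda$, define $\tau$ by $\lambda=\pi cH(\tau)^2$. Since $(\log H)'\to-c$, we have $T_1=\tau+o(1)$. By \eqref{gap}, for $w\in\{0,1\}$,
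\[
V_w(\lambda)=\pi cH(\tau)^2\big(\tau+k_w+o(1)\big)\quad(\tau\to\infty),\qquad k_1=0,\quad k_0=\frac{\log2}{c}.
\]

By its definition, $V_w(\lambda)/\lambda$ is nonincreasing in $\lambda$. Hence the values of $\lambda$ that give a positive term in \eqref{dual} tend to $0$ uniformly as $m\to\infty$. Write $\tau=m+u$. For large $m$, positive terms have $u\ge-k_w-1$, and so
\[
\frac{v_w(m)}{H(m)^2}=\sup_{u\ge-k_w-1}\ \pi c\,\frac{H(m+u)^2}{H(m)^2}\,\big(u+k_w+o(1)\big),
\]
where the $o(1)$ is uniform in $u$. The ratio $H(m+u)/H(m)$ tends to $e^{-cu}$ locally uniformly. For large $m$ it is at most $e^{-cu/2}$ on $u\ge0$. The supremum therefore converges to
\[
\max_u\ \pi c\,e^{-2cu}(u+k_w)=\frac{\pi}{2e}\,e^{2ck_w}.
\]
This equals $\pi/(2e)$ for $w=1$ and $2\pi/e$ for $w=0$.
\end{proof}

\end{document}
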